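# SAMPLING FROM LOG-CONCAVE DISTRIBUTIONS ON A COARSE GRID

Claude

*Autonomous unpublished manuscript*

Let $F$ be a positive log-concave density on $\mathbb R^n$ with Poincaré constant $C_P$, and suppose that $\log F$ is $L$-Lipschitz in the Euclidean norm. We show that the nearest-neighbour Metropolis walk on $\delta\mathbb Z^n$ has relaxation time at most $n(1+C_P/\delta^2)e^{\delta^2L^2/8}$, up to a factor polynomial in $\delta L$ and independent of $n$. The constant $1/8$ is best possible. The proof rests on a sharp inequality between lattice sums and integrals of log-concave functions. This inequality also shows that Wills' disproved lattice point bound, in its integral form, holds in all dimensions when $\pi$ is replaced by $3$, and that no larger constant will do.

## 1. Introduction

One way to sample from a log-concave density $F$ is to cut $\mathbb R^n$ into cubes of side $\delta$ and run a Metropolis walk on their centres. This walk was analysed by Applegate and Kannan [2], by Frieze, Kannan and Polson [8] and by Frieze and Kannan [7]. The analysis in [8] assumes that the weight of a centre is within a factor $1+\alpha$ of the weights of its neighbours, and of the averages of $F$ over its cube and over the faces of that cube. Apart from a boundary term, it bounds the relaxation time on a body of diameter $d$ by about $(1+\alpha)^3nd^2/(4\delta^2)$.

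The factor $\delta^{-2}$ calls for a coarse grid, but the assumptions call for a fine one. Suppose the weights are the values of $F(x)=e^{-L|x|}$. The ratio of $F(0)$ to the average of $F$ over the central cube stays bounded only if $\delta L=O(n^{-1/2})$. We ask what a coarser grid really costs. The answer is a factor of essentially $e^{\delta^2L^2/8}$, whatever the dimension. In particular, the grid in this example can be made $\sqrt n$ times coarser at the cost of a constant.

Except in Theorem 3, $F:\mathbb R^n\to(0,\infty)$ is log-concave and integrable, and

$$|\log F(x)-\log F(y)|\le L|x-y|\qquad\text{for all }x,y, \tag{1}$$

where $|\cdot|$ is Euclidean length. Thus there is no hard boundary. We put $\ell=\delta L$, and write $C(x)$ for the cube of side $\delta$ centred at $x$. Let $\mu$ be the probability measure with density proportional to $F$. Its Poincaré constant $C_P$ is the least number such that

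$$\operatorname{Var}_\mu\Phi\le C_P\int|\nabla\Phi|^2\,d\mu \tag{2}$$

for all bounded Lipschitz $\Phi$. It is now known that $C_P$ is within an absolute factor of the largest eigenvalue of the covariance matrix of $\mu$ (see [4]). We will not need this.

**The random walk.** The states are the points of $\delta\mathbb Z^n$. A move from $x$ is made as follows.

STEP 1. Pick $y$ uniformly from the $2n$ points $x\pm\delta e_i$.

STEP 2. Go to $y$ with probability $\min\{1,F(y)/F(x)\}$, and otherwise stay at $x$.

The walk is reversible with respect to $\nu(x)=F(x)/\Delta$, where $\Delta=\sum_{x\in\delta\mathbb Z^n}F(x)$. Its relaxation time, the reciprocal of its spectral gap, is

$$\tau=\sup_\phi\frac{\operatorname{Var}_\nu\phi}{\mathcal E(\phi)},\qquad \mathcal E(\phi)=\frac1{2n}\sum_{\{x,y\}}\min\{\nu(x),\nu(y)\}(\phi(x)-\phi(y))^2 .$$

The sum is over the edges of the grid, and the supremum is over bounded nonconstant $\phi$. If the walk starts at $x_0$ and idles with probability $1/2$ at each step, then its variational distance from $\nu$ after $t$ steps is at most $\nu(x_0)^{-1/2}e^{-t/(2\tau)}$.

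**THEOREM 1.** *Let $F$ be an integrable log-concave function on $\mathbb R^n$ satisfying* (1). *Then for every $\delta>0$,*

$$\tau\le 1000\,n\,e^{\ell^2/8}\left(\sqrt{1+\ell^2}\,\frac{C_P}{\delta^2}+30(1+\ell^2)\right). \tag{3}$$

**THEOREM 2.** *Suppose that $\ell=\delta L\ge2$ and $n\ge\ell^4$. There is an integrable log-concave $F$ on $\mathbb R^n$ satisfying* (1) *for which $8n^2\le C_P/\delta^2\le64n^2$ and*

$$\tau\ge\frac{n\,e^{\ell^2/8}}{400\,\ell^3}\,\frac{C_P}{\delta^2}.$$

Let $S(n,\ell)$ be the supremum of $\tau/(n(1+C_P/\delta^2))$ over all $F$ as in Theorem 1. It is nondecreasing in $\ell$, and the two theorems give the following.

**COROLLARY 1.** *Uniformly for $\ell\ge2$ and $n\ge\ell^4$, we have $\log S(n,\ell)=\ell^2/8+O(\log\ell)$. Hence, for fixed $\kappa>0$,*

$$S\big(n,\sqrt{8\kappa\log n}\big)=n^{\kappa+o(1)},$$

*and $S(n,\ell)$ is polynomially bounded in $n$ if and only if $\ell=O(\sqrt{\log n})$.*

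REMARK 1. For small $\ell$ the constant in (3) can be improved. Taking $\varepsilon=1/2$ and $\eta=1$ in (14) gives

$$\tau\le 2n\,e^{\ell+\ell^2/4}\,(C_P/\delta^2+60).$$

The leading term $2nC_P/\delta^2$ is the relaxation time of the limiting diffusion, measured in steps of the walk.

REMARK 2. A convex body $K$ containing the ball $B(0,r)$ can be treated by damping, in the spirit of [2]. The function $F(x)=\exp(-n\|x\|_K)$ satisfies (1) with $L=n/r$, so $\delta=r/n$ is fine enough. A sample from this $F$ becomes a uniform point of $K$ after a random radial rescaling.

We also need to know how well $\nu$ represents $\mu$. This question and Theorem 1 depend on the same inequality. For $b>0$ let

$$F^{(b)}(x)=\sup_y F(y)e^{-b|x-y|^2}.$$

The next theorem does not assume (1). It assumes only that

$$F(x)\le Ae^{-a|x|}\qquad\text{for some }A,a>0 . \tag{4}$$

This holds for every log-concave probability density, and for the indicator of every bounded convex set.

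**THEOREM 3.** *If $F:\mathbb R^n\to[0,\infty)$ is log-concave and satisfies* (4), *then*

$$\sum_{x\in\mathbb Z^n}F(x)\le\int_{\mathbb R^n}F^{(3)}(x)\,dx. \tag{5}$$

**COROLLARY 2.** *Under the assumptions of Theorem* 1,

$$e^{-\ell^2/24}\le\frac{\delta^n\Delta}{\int F}\le e^{\ell^2/12},\qquad\text{and}\qquad\mu(C(x))\le e^{\ell^2/8}\nu(x)\quad\text{for all }x\in\delta\mathbb Z^n .$$

*For every $\ell$, each of these three bounds is the best possible one that does not depend on $n$.*

Replacing $F(x)$ by $F(\delta x)$ changes $L$ to $\ell$ and $C_P$ to $C_P/\delta^2$. So we take $\delta=1$ from now on.

PROOF OF COROLLARY 2. We record three facts for repeated use. If $U$ is uniform on $[-\frac12,\frac12]$, then comparing power series gives

$$\mathbf E e^{sU}=\frac{\sinh(s/2)}{s/2}\le e^{s^2/24}. \tag{6}$$

Since $\ell r-br^2\le\ell^2/(4b)$, condition (1) gives

$$F^{(b)}\le e^{\ell^2/(4b)}F. \tag{7}$$

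Finally, if $g$ is a subgradient of $-\log F$ at $x$, then

$$|g|\le\ell\qquad\text{and}\qquad F(y)\le F(x)e^{-g\cdot(y-x)}\quad\text{for all }y. \tag{8}$$

By (6) and (8), $\int_{C(x)}F\le e^{\ell^2/24}F(x)$. Summing over $x$ gives the first bound. The second follows from (5) and (7). Multiplying it by the estimate for a single cube gives the third.

For sharpness, let $F(x)=e^{-s\|x\|_1}$ with $s=\ell/\sqrt n$, and let $n\to\infty$. Then $\Delta/\int F=((s/2)\coth(s/2))^n\to e^{\ell^2/12}$. At a point with no zero coordinate, $\mu(C(x))/\nu(x)=\cosh^n(s/2)\to e^{\ell^2/8}$. After translating $F$ by $(\frac12,\dots,\frac12)$, we have $\Delta/\int F=((s/2)/\sinh(s/2))^n\to e^{-\ell^2/24}$. □

REMARK 3. A sample $X$ from $\nu$ can be converted to an exact sample from $\mu$. Take $g$ as in (8) at $X$. Draw $Y\in C(X)$ from the product density $e^{-g\cdot(y-X)}/m$, where $m\le e^{\ell^2/24}$ is the normalising constant. Accept $Y$ with probability $me^{-\ell^2/24}e^{g\cdot(Y-X)}F(Y)/F(X)$. An accepted point has law $\mu$, and the acceptance probability is $e^{-\ell^2/24}\Delta^{-1}\int F\ge e^{-\ell^2/8}$.

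Theorem 3 also bears on an old lattice point problem. Wills [16] conjectured that a convex body $K$ contains at most $\sum_j\mathrm v_j(K)$ integer points, where the $\mathrm v_j$ are the intrinsic volumes. Hadwiger showed that this sum equals $\int e^{-\pi\operatorname{dist}(x,K)^2}dx$ [10], and later that the conjecture is false in high dimension [11]. Betke and Henk [3] found counterexamples among cross-polytopes. For an upper bound by intrinsic volumes with other coefficients, see [9].

**COROLLARY 3.** *For every $n$ and every nonempty compact convex $K\subseteq\mathbb R^n$,*

$$|K\cap\mathbb Z^n|\le\int e^{-3\operatorname{dist}(x,K)^2}dx=\sum_{j=0}^n\left(\frac\pi3\right)^{(n-j)/2}\mathrm v_j(K).$$

*If $3$ is replaced by any fixed $b>3$, the inequality fails for suitable cross-polytopes, by a factor growing exponentially with $n$.*

Some related work should be mentioned. Kannan and Vempala [12] compare lattice point counts with volumes for polytopes containing a large ball, using randomised rounding. Saloff-Coste and Uluatam [15] estimate the spectral gap of the grid walk for particular densities on a box. Andrieu and Power [1] transfer (2) to Metropolis chains on $\mathbb R^n$, including the case of a Lipschitz log-density. Their chains have stationary law $\mu$ itself. Our main difficulty is that $\nu(x)$ may be far larger than $\mu(C(x))$.

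We borrow two devices. Section 4 uses a product form of the interpolation in [8], and splits a function into a smoothed part and a local variance as in [1]. Sections 3 and 5 apply an infimal convolution one coordinate at a time, an idea familiar from Maurey's work on deviation inequalities [13]. The new ingredients are the one-dimensional Lemmas 1 and 2.

## 2. Sums and integrals in one dimension

Inequality (5) need not hold cube by cube. The following lemma shows that in one dimension it does so after a controlled amount of mass is passed between neighbouring intervals.

Let $F:\mathbb R\to(0,\infty)$ be log-concave and satisfy (4). Let $V$ agree with $-\log F$ on $\mathbb Z$ and be linear between consecutive integers. Then $V$ is convex and $e^{-V}\le F$. Write $s_k=V(k+1)-V(k)$, and define

$$W(x)=\min_y\{V(y)+3(x-y)^2\},\qquad G=e^{-W}.$$

Thus $G\le F^{(3)}$, and $G(k)\ge F(k)$ for $k\in\mathbb Z$. The function $W$ is a Moreau envelope [14]. It is convex and continuously differentiable, and the minimising $y$ is determined by

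$$x=y+p/6,\quad p\in\partial V(y);\qquad\text{moreover}\quad W'(x)=p . \tag{9}$$

**LEMMA 1.** *The function $G$ is monotone on each interval $[k,k+1]$. There are numbers $J_k$ with $|J_k|\le\frac54|G(k+1)-G(k)|$ such that*

$$\int_{k-1/2}^{k+1/2}G-F(k)\ge J_k-J_{k-1}\qquad\text{for all }k\in\mathbb Z. \tag{10}$$

PROOF. By (9), $G(x)=F(k)e^{-3(x-k)^2}$ on $[k+s_{k-1}/6,\,k+s_k/6]$. On $[k+s_k/6,\,k+1+s_k/6]$ we have $G(x)=e^{-V(x-s_k/6)-s_k^2/12}$. Put $z_k=k+\frac12+s_k/6$ and

$$u(s)=\int_0^{s/6}e^{-3v^2}dv+e^{-s^2/12}\int_0^{1/2}e^{-sv}dv ,$$

all integrals being oriented. Then

$$\int_{z_{k-1}}^{z_k}G=F(k)\big(u(s_k)+u(-s_{k-1})\big).$$

Define

$$B_k=\int_{k+1/2}^{z_k}G,\qquad a_k=F(k)\big(u(s_k)-\tfrac12\big)-B_k,\qquad a_k'=F(k+1)\big(u(-s_k)-\tfrac12\big)+B_k .$$

The left side of (10) equals $a_k+a'_{k-1}$.

We claim that

$$a_k+a_k'\ge0. \tag{11}$$

If $s_k=0$, both terms vanish. Otherwise, using $F(k+1)=F(k)e^{-s_k}$, we find that $a_k+a_k'=(F(k)-F(k+1))\,q(s_k)$, where

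$$q(s)=\int_0^{s/6}e^{-3v^2}dv+\frac{e^{-s^2/12}}s-\frac12\coth\frac s2 .$$

The function $q$ is odd and tends to $0$ at $0$. By (6),

$$q'(s)=\frac1{s^2}\left(\Big(\frac{s/2}{\sinh(s/2)}\Big)^2-e^{-s^2/12}\right)\ge0 .$$

So $q(s_k)$ and $F(k)-F(k+1)$ both have the sign of $s_k$, which proves (11).

Let $J_k=a_k$ if $s_k\ge0$, and $J_k=-a_k'$ if $s_k<0$. By (11), $a_k\ge J_k$ and $a'_k\ge-J_k$ in both cases. This gives (10).

It remains to prove the monotonicity and to bound $J_k$. The reflection $x\mapsto2k+1-x$ changes the sign of $s_k$ and exchanges $a_k$ with $a_k'$. We may therefore assume that $s=s_k\ge0$. Apply (9) at $x=k+v$, where $v\ge0$. If $y\le k$ then $p\ge6v$, and if $y>k$ then $p\ge s$. Hence

$$W'(k+v)\ge\min\{s,6v\}, \tag{12}$$

and $G$ is nonincreasing on $[k,\infty)$. Put $\sigma=\min\{s,2\}$. Integrating (12) gives $W(k+1)-W(k)\ge\sigma-\sigma^2/12\ge5\sigma/6$. By concavity, $1-e^{-5\sigma/6}\ge2\sigma/5$ on $[0,2]$. Thus

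$$G(k)-G(k+1)\ge\tfrac25\sigma G(k). \tag{13}$$

It now suffices to show that $|a_k|\le\frac12\sigma G(k)$.

Suppose first that $s\le2$. We can write $u(s)=\int_0^{1/2+s/6}e^{-H(v)}dv$, where $H(v)=3v^2$ for $v\le s/6$ and $H(v)=sv-s^2/12$ for $v\ge s/6$. Since $0\le H(v)\le sv$, we get $-s/8\le u(s)-\frac12\le s/6$. Also $0\le B_k\le sG(k)/6$. So $|a_k|\le sG(k)/2$.

Suppose next that $s>2$. Then $0\le u(s)\le\frac12\sqrt{\pi/3}+\frac12<\frac32$. By (12), $W'\ge2$ to the right of $k+\frac12$, so $0\le B_k\le G(k)/2$. Hence $|a_k|\le G(k)$. □

## 3. Proofs of Theorem 3 and Corollary 3

For $b>0$ and $0\le i\le n$, let

$$F_i(x)=\sup\{F(x-z)e^{-b|z|^2}:z\in\operatorname{span}(e_1,\dots,e_i)\}.$$

Thus $F=F_0\le F_1\le\dots\le F_n=F^{(b)}$. Each $F_i$ is log-concave, being a partial supremum of a jointly log-concave function. It satisfies (4) with $Ae^{a^2/(4b)}$ in place of $A$. On any line parallel to $e_i$, the function $F_i$ is obtained from $F_{i-1}$ by the one-dimensional operation $F\mapsto F^{(b)}$.

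PROOF OF THEOREM 3. Suppose first that $F$ is positive. For $n=1$, sum (10) over $k$ and use $G\le F^{(3)}$ and $J_k\to0$ as $|k|\to\infty$. For general $n$, take $b=3$. Integrate $F_i$ over the first $i$ coordinates and sum it over integer values of the others. The one-dimensional case, applied on lines parallel to $e_i$, shows that the result does not decrease from $i-1$ to $i$. This proves (5).

Now let $F$ have zeros, with $F\not\equiv0$. For $c>0$ the function $F^{(c)}$ is positive and at least $F$. Also $(F^{(c)})^{(3)}=F^{(b)}$, where $1/b=1/3+1/c$. Hence $\sum F\le\int F^{(b)}$ for all $0<b<3$. For fixed $x$, $\log F^{(b)}(x)$ is a finite convex function of $b>0$, and so is continuous. Let $b\uparrow3$ and use dominated convergence. □

PROOF OF COROLLARY 3. The inequality is (5) for the indicator of $K$. The identity is Hadwiger's formula, rescaled.

Fix $b>3$ and choose $s>0$ so small that

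$$\theta=\frac s2\coth\Big(\frac s2\Big)e^{-s^2/(4b)}=1+\Big(\frac1{12}-\frac1{4b}\Big)s^2+O(s^4)$$

exceeds $1$. Let $F(x)=e^{-s\|x\|_1}$. By (7) with $\ell=s\sqrt n$, we have $\int F^{(b)}\le\theta^{-n}\Delta$. The mean of $\|x\|_1$ under $\nu$ is $cn$, where $c$ depends only on $s$. By Markov's inequality, some integer $R$ satisfies $\nu(\|x\|_1=R)\ge1/(4cn+2)$.

Let $K=\{x:\|x\|_1\le R\}$. Then $|K\cap\mathbb Z^n|\ge e^{sR}\Delta/(4cn+2)$. Since $F\ge e^{-sR}$ on $K$, we also have

$$\int e^{-b\operatorname{dist}(x,K)^2}dx\le e^{sR}\int F^{(b)}\le e^{sR}\theta^{-n}\Delta .$$

The ratio of these two quantities is at least $\theta^n/(4cn+2)$. □

## 4. Reduction of Theorem 1 to a weighted inequality

Fix $0<\varepsilon<1$ and $0<\eta\le1$, and put

$$\beta=\exp\Big(\min\{\ell,6\}+\frac{(1+\eta^2)\ell^2}{24}\Big),\qquad\gamma=\exp\Big(\frac{\ell^2}{12(1-\varepsilon)}\Big).$$

We will prove that

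$$\tau\le2n\beta\gamma\Big(\frac{C_P}\eta+\frac{30}\varepsilon\Big). \tag{14}$$

The choice $\varepsilon=\eta^2=1/(1+\ell^2)$ gives $2\beta\gamma\le2e^{49/8}e^{\ell^2/8}\le1000e^{\ell^2/8}$, and Theorem 1 follows.

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates distributed as $U+\eta U'$, where $U$ and $U'$ are independent and uniform on $[-\frac12,\frac12]$. Their common density $\rho(v)$ equals $1$ for $|v|\le(1-\eta)/2$ and $0$ for $|v|\ge(1+\eta)/2$, and is linear in between. Note that $\sum_{k\in\mathbb Z}\rho(v-k)=1$ for all $v$.

For $x\in\mathbb Z^n$ and any set $T$ of indices not containing $i$, we have

$$\mathbf E\max_{0\le v\le1}F\Big(x+ve_i+\sum_{j\in T}\xi_je_j\Big)\le\beta\min\{F(x),F(x+e_i)\}. \tag{15}$$

To see this, apply (8) at whichever of $x$ and $x+e_i$ gives the minimum. By (6), the left side is at most that minimum times

$$\exp\Big(|g_i|+\frac{1+\eta^2}{24}\sum_{j\ne i}g_j^2\Big).$$

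This is at most $\beta$, because $|g_i|-g_i^2/24\le\min\{\ell,6\}$.

Now fix a bounded $\phi:\mathbb Z^n\to\mathbb R$. Write $\nabla_i\phi(x)=\phi(x+e_i)-\phi(x)$ and

$$D=\sum_{i=1}^n\sum_x(\nabla_i\phi(x))^2\min\{F(x),F(x+e_i)\}=2n\Delta\,\mathcal E(\phi).$$

In Section 5 we prove the weighted inequality

$$\sum_x\phi(x)^2F(x)\le\gamma\sum_x\phi(x)^2\,\mathbf EF(x+\xi)+\frac{29\beta\gamma}\varepsilon D. \tag{16}$$

Here we estimate the sum on its right side.

For $y\in\mathbb R^n$, let $R(y)$ be the random lattice point which equals $x$ with probability $\prod_j\rho(y_j-x_j)$. Let $\Phi(y)=\mathbf E\phi(R(y))$, a bounded Lipschitz function. Adding a constant to $\phi$ adds the same constant to $\Phi$, so we may assume that $\int\Phi F=0$. We have

$$\sum_x\phi(x)^2\,\mathbf EF(x+\xi)=\int\big(\Phi(y)^2+\operatorname{Var}\phi(R(y))\big)F(y)\,dy. \tag{17}$$

The coordinates of $R(y)$ are independent. The $i$th coordinate is deterministic unless $|y_i-k-\frac12|<\eta/2$ for some integer $k$. In that case it is $k$ or $k+1$, and the probability of $k+1$ is linear in $y_i$ with slope $1/\eta$. Put

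$$\Gamma(y)=\sum_{i=1}^n\sum_x(\nabla_i\phi(x))^2\,\mathbf 1\{|y_i-x_i-\tfrac12|<\eta/2\}\prod_{j\ne i}\rho(y_j-x_j).$$

Jensen's inequality gives $|\nabla\Phi|^2\le\eta^{-2}\Gamma$ almost everywhere. The Efron–Stein inequality [6] states that $\operatorname{Var}\phi(R)\le\sum_i\mathbf E\operatorname{Var}(\phi(R)\mid R_j,\ j\ne i)$ when the $R_j$ are independent. It gives $\operatorname{Var}\phi(R(y))\le\Gamma(y)/4$. Also, by (15),

$$\int\Gamma F=\sum_{i,x}(\nabla_i\phi(x))^2\int_{(1-\eta)/2}^{(1+\eta)/2}\mathbf EF\Big(x+ve_i+\sum_{j\ne i}\xi_je_j\Big)dv\le\eta\beta D .$$

Applying (2) to $\Phi$, we see that (17) is at most $(C_P/\eta+\eta/4)\beta D$. Then (16) gives

$$\Delta\operatorname{Var}_\nu\phi\le\sum_x\phi(x)^2F(x)\le\beta\gamma\Big(\frac{C_P}\eta+\frac{30}\varepsilon\Big)D,$$

which is (14).

## 5. Proof of (16)

Let $b=3(1-\varepsilon)$. When (10) is summed against weights, the terms $J_k$ no longer cancel. Lowering the constant from $3$ to $b$ supplies enough extra mass to absorb them, leaving only a multiple of the squared differences of $\phi$.

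**LEMMA 2.** *Let $F:\mathbb R\to(0,\infty)$ be log-concave and satisfy* (4), *and let $\phi:\mathbb Z\to\mathbb R$ be bounded. Then*

$$\sum_k\phi(k)^2F(k)\le\sum_k\phi(k)^2\,\mathbf EF^{(b)}(k+\xi_1)+\frac{29}\varepsilon\sum_k(\phi(k+1)-\phi(k))^2\max\{F^{(b)}(k),F^{(b)}(k+1)\}.$$

PROOF. We use the notation of Section 2. All the series below converge absolutely, by (4). From the shape of $\rho$,

$$\mathbf EG(k+\xi_1)-\int_{k-1/2}^{k+1/2}G=I_k-I_{k-1},$$

where

$$I_k=\int_0^{\eta/2}\Big(\frac12-\frac v\eta\Big)\big(G(k+\tfrac12+v)-G(k+\tfrac12-v)\big)\,dv .$$

As $G$ is monotone on $[k,k+1]$, we have $|I_k|\le\frac18|G(k+1)-G(k)|$. Add this identity to (10), multiply by $\phi(k)^2$ and sum by parts. This gives

$$\sum_k\phi(k)^2\big(\mathbf EG(k+\xi_1)-F(k)\big)\ge-\frac32\sum_k\big|\phi(k+1)^2-\phi(k)^2\big|\,\big|G(k+1)-G(k)\big|. \tag{18}$$

Write

$$m_k=\min\{|\phi(k)|,|\phi(k+1)|\},\qquad t_k=|\phi(k+1)-\phi(k)|,$$

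$$M_k=\max\{G(k),G(k+1)\},\qquad d_k=\big|\sqrt{G(k+1)}-\sqrt{G(k)}\big| .$$

Then $|\phi(k+1)^2-\phi(k)^2|\le2m_kt_k+t_k^2$ and $|G(k+1)-G(k)|\le\min\{2d_k\sqrt{M_k},\,M_k\}$. So the right side of (18) is at least

$$-\sum_k\big(6m_kd_kt_k\sqrt{M_k}+\tfrac32t_k^2M_k\big). \tag{19}$$

Next, take $y$ as in (9) in the definition of $F^{(b)}(x)$. We obtain

$$F^{(b)}(x)\ge G(x)e^{3\varepsilon(x-y)^2}\ge G(x)\Big(1+\frac\varepsilon{12}W'(x)^2\Big)=G(x)+\frac\varepsilon3\big((\sqrt G)'(x)\big)^2 .$$

On $[k,k+1]$ the function $\sum_j\phi(j)^2\rho(x-j)$ is a convex combination of $\phi(k)^2$ and $\phi(k+1)^2$, so it is at least $m_k^2$. By Cauchy–Schwarz, $\int_k^{k+1}((\sqrt G)')^2\ge d_k^2$. Therefore

$$\sum_k\phi(k)^2\,\mathbf E\big(F^{(b)}-G\big)(k+\xi_1)\ge\frac\varepsilon3\sum_km_k^2d_k^2. \tag{20}$$

Completing the square gives

$$\frac\varepsilon3m_k^2d_k^2-6m_kd_kt_k\sqrt{M_k}-\frac32t_k^2M_k\ge-\Big(\frac{27}\varepsilon+\frac32\Big)t_k^2M_k .$$

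The lemma follows from (18)–(20) and $G\le F^{(b)}$. □

We return to $n$ dimensions. Let $F_i$ be as in Section 3, with the present value of $b$. Put $\xi^{i}=(\xi_1,\dots,\xi_i,0,\dots,0)$ and

$$Z_i=\sum_x\phi(x)^2\,\mathbf EF_i(x+\xi^{i}).$$

Fix $\xi_1,\dots,\xi_{i-1}$ and the integers $x_j$, $j\ne i$. Apply Lemma 2 to the functions

$$v\mapsto F_{i-1}(x_1+\xi_1,\dots,x_{i-1}+\xi_{i-1},v,x_{i+1},\dots,x_n)$$

and $k\mapsto\phi(x_1,\dots,x_{i-1},k,x_{i+1},\dots,x_n)$. Taking expectations and summing over the $x_j$, we get

$$Z_{i-1}\le Z_i+\frac{29}\varepsilon\sum_x(\nabla_i\phi(x))^2\,\mathbf E\max_{v\in\{0,1\}}F_i(x+ve_i+\xi^{i-1}).$$

By (7), $F_i\le F^{(b)}\le\gamma F$. So (15) bounds the last expectation by $\beta\gamma\min\{F(x),F(x+e_i)\}$. The $i$th step involves only the edges parallel to $e_i$. Summing over $i$ therefore gives

$$Z_0\le Z_n+\frac{29\beta\gamma}\varepsilon D .$$

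Now $Z_0$ is the left side of (16), and $Z_n\le\gamma\sum_x\phi(x)^2\,\mathbf EF(x+\xi)$. This proves (16) and completes the proof of Theorem 1. □

## 6. Proof of Theorem 2

The two extremes of $\Delta/\int F$ in Corollary 2 come from translates of one function. We let a slow coordinate control the translation, so that the walk must pass from one extreme to the other.

Put $m=n-1$, $s=\ell/\sqrt n$ and $N=2n$. Let

$$F(x)=\exp\Big(-|t|-s\sum_{i=1}^m|x_i-t|\Big),\qquad t=x_n/N .$$

This function is log-concave and integrable. Since $(1+ms)/N\le s$, every partial derivative of $\log F$ has absolute value at most $s$. So (1) holds with constant $s\sqrt n=\ell$.

We first estimate $C_P$. Let $\zeta_1,\dots,\zeta_n$ be independent with density $\frac12e^{-|v|}$. Their joint law has Poincaré constant $4$ (see [5]). The measure $\mu$ is its image under the linear map

$$x_n=N\zeta_n,\qquad x_i=\zeta_n+\zeta_i/s\quad(i\le m).$$

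This map has norm at most $\sqrt{N^2+m}+1/s\le2N$. Hence

$$2N^2=\operatorname{Var}_\mu x_n\le C_P\le16N^2. \tag{21}$$

We now turn to the walk. If $\{t\}$ is the fractional part of $t$, then

$$\sum_{k\in\mathbb Z}e^{-s|k-t|}=\frac{\cosh(s(\{t\}-\frac12))}{\sinh(s/2)} .$$

So under $\nu$, the value $t\in N^{-1}\mathbb Z$ has probability $w(t)/Z$, where $Z$ is a normalising constant and

$$w(t)=e^{-|t|}c(t),\qquad c(t)=\cosh^m\big(s(\{t\}-\tfrac12)\big).$$

Let $\phi$ depend only on $t$. Let it be $0$ for $t\le\frac12-\frac1{2\ell}$, $1$ for $t\ge\frac12+\frac1{2\ell}$, and linear in between.

The function $\phi$ changes between $t$ and $t+1/N$ for at most $N/\ell+2\le2N/\ell$ values of $t$, and each change is at most $\ell/N$. These values satisfy $|t-\frac12|\le1/\ell$, so $w(t)\le\exp(ms^2/(2\ell^2))\le e^{1/2}$. Thus

$$\mathcal E(\phi)\le\frac1{2n}\cdot\frac{2N}\ell\cdot\frac{\ell^2}{N^2}\cdot\frac{e^{1/2}}Z=\frac{e^{1/2}\ell}{nNZ}. \tag{22}$$

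For the variance, use $\log\cosh v\ge v^2/2-v^4/12$ and $n\ge\ell^4$ to get

$$\log c(1)\ge\frac{\ell^2}8-\frac{\ell^2}{8n}-\frac{\ell^4}{192n}\ge\frac{\ell^2}8-\frac14 .$$

The function $\log c$ has Lipschitz constant at most $ms^2/2\le\ell^2/2$. Hence $w(t)\ge e^{\ell^2/8-2}$ on $[1,1+\ell^{-2}]$, an interval containing at least $N/\ell^2$ points of $N^{-1}\mathbb Z$. Since $w$ is even, we also have $\nu(\phi=0)\ge\frac12$. It follows that

$$\operatorname{Var}_\nu\phi\ge\nu(\phi=0)\,\nu(\phi=1)\ge\frac{Ne^{\ell^2/8-2}}{2\ell^2Z}. \tag{23}$$

From (21)–(23),

$$\tau\ge\frac{nN^2e^{\ell^2/8}}{2e^{5/2}\ell^3}\ge\frac{nC_Pe^{\ell^2/8}}{400\,\ell^3}. \qquad\square$$

REMARK 4. Take $\ell=n^{1/4}$ in this example. The weights of neighbouring states then differ by a factor $1+o(1)$, and $C_P/\delta^2=O(n^2)$, but $\tau\ge e^{\sqrt n/8}$. So a bound on the ratio of neighbouring weights, which is the first of the assumptions in [8], does not by itself give rapid mixing.

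## 7. Conclusion

For log-concave densities with a Lipschitz logarithm, we have determined the worst-case cost of the grid in high dimension, up to a power of $\delta L$. When $C_P/\delta^2$ is large, the factor in front of $e^{\ell^2/8}$ lies between constant multiples of $\ell^{-3}$ and $\ell$, and we do not know its true order. Theorem 3 allows hard boundaries but Theorem 1 does not. It would be interesting to know the corresponding cost for a walk confined to a convex body.
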